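\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\VC}{\text{VC}}
\newcommand{\Ent}{\text{Ent}}
\newcommand{\err}{\text{err}}
\newcommand{\vote}{\text{vote}}
\newcommand{\cH}{{\cal H}}

\begin{document}

\title{Sample compression below the product of the primal and dual VC dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample compression scheme keeps a few examples from a labeled sample,
and recovers from them the labels of the whole sample.
Moran and Yehudayoff proved that a class of VC dimension $d$ and dual VC dimension $d^*$
has a scheme of size roughly $d\cdot d^*$.
We reduce this to $O(d\,(d^*)^{3/4}\log^2 d^*)$.
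The new bound is polynomially smaller than the best general bound, $O(d^2)$,
whenever $d^*\le d^{4/3-\Omega(1)}$; it does not improve the worst case over all $d^*$.
For every class of VC dimension $d$, the construction also compresses samples of size $m$ to size
$d\,(\log m)^{3/4+o(1)}$, improving the $d\log m$ given by boosting.
The proof uses a random reweighting process that makes
the training sets of many hypotheses overlap.
\end{abstract}

\section{Introduction}

A hypothesis that explains many examples, and is described by only a few of them,
tends to predict well.
Littlestone and Warmuth~\cite{LW86} made this principle precise,
and asked whether every learnable class admits such short descriptions.

Moran and Yehudayoff~\cite{MY} showed that it does.
Their description consists of about $d^*$ training sets of about $d$ examples each,
where $d$ and $d^*$ are the VC dimensions of the class and of its dual.
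Here we show that the training sets need not be paid for separately.

\subsection{Learning}

Let $C\subseteq\{0,1\}^X$ be a concept class.
A $C$-labeled sample is a pair $(Y,y)$ with $Y\subseteq X$ finite and $y=c|_Y$ for some $c\in C$.
Repeated examples play no role in compression, so we treat $Y$ as a set.
The VC dimension $\VC(C)$ is the largest size of a set on which $C$ realizes all labelings.
The dual class $C^*$ consists of the sets $\{c\in C: c(x)=1\}$ for $x\in X$.
Assouad~\cite{Assouad} showed that $\VC(C^*)<2^{\VC(C)+1}$.

The following form of PAC learnability is the one we need.

\begin{theorem}[Consistent hypotheses generalize \cite{BEHW}]
\label{thm:pac}
Let $\VC(C)=d>0$ and $0<\delta<1/2$.
There is $s=O((d/\delta)\log(1/\delta))$ so that for every $c\in C$
and every finitely supported distribution $p$ on $X$,
the following holds with probability at least $1-\delta$ over $s$ independent points from $p$.
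Every concept in $C$ that agrees with $c$ on these points
differs from $c$ on a set of $p$-measure at most $\delta$.
\end{theorem}

\subsection{Compression}

\paragraph{Definition.}
A sample compression scheme with kernel size $n$ and a finite set $I$ of side information
is a pair of maps.
The {\em compression map} $\kappa$ sends each $C$-labeled sample $(Y,y)$
to $((Z,y|_Z),i)$, where $Z\subseteq Y$, $|Z|\le n$ and $i\in I$.
The {\em reconstruction map} $\rho$ sends this message to a function in $\{0,1\}^X$
that agrees with $y$ on $Y$.
The scheme has size\footnote{We write $\log$ for the binary logarithm and $\ln$ for the natural one.
Constants hidden by $O$ notation are absolute.} $n+\log|I|$.

\paragraph{Motivation and background.}
A compression scheme gives a learner whose sample complexity,
for constant accuracy and confidence, is linear in the size of the scheme~\cite{LW86}.
The size is therefore $\Omega(d)$.
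The sample compression conjecture of Floyd and Warmuth~\cite{FW}
says that $O(d)$ is always achievable.

\paragraph{Previous constructions.}
Boosting compresses a sample of size $m$ to $O(d\log m)$ examples
and some side information~\cite{Freund}.
Moran and Yehudayoff~\cite{MY} removed the dependence on $m$.
Their scheme has size $O(dd^*\log(dd^*))$, which is $2^{O(d)}$ by Assouad's bound.
Cai et al.~\cite{Cai} recently obtained size $O(d^2\log^2 d)$.
Preprints of Y.~Huang, of W.~Huang and Lu, and of Li reduce this to $O(d^2)$;
we rely on the accounts of these works in~\cite{HS,ZRL}.
For finite classes, Zhou, Rong and Lin~\cite{ZRL} obtained size $O(d\log\log|C|)$.
To our knowledge, the best bound in terms of the two dimensions has thus been
the smaller of $d^2$ and roughly $dd^*$.
In particular, it has been quadratic even for classes with $d^*=\Theta(d)$.

\subsection{Our contribution}

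Our main theorem improves the bound of Moran and Yehudayoff by a power of $d^*$,
and remains linear in $d$.

\begin{theorem}[Compression using dual VC dimension]
\label{thm:main}
If $\VC(C)=d>0$ and $\VC(C^*)\le d^*$, where $d^*\ge2$,
then $C$ has a sample compression scheme of size
$$O\big(d\,(d^*)^{3/4}\log^2 d^*\big).$$
\end{theorem}

For classes with $d^*=O(d)$, the size drops from $O(d^2)$ to $O(d^{7/4}\log^2 d)$.
More generally, it is $o(d^2)$ whenever $d^*=o(d^{4/3}/\log^{8/3}d)$.
For larger $d^*$ the quadratic bound is at least as good,
so we do not improve the worst case in terms of $d$ alone.

The proof only uses the dual VC dimension of $C$ on the given sample,
which is at most $\log m$. It therefore also applies to classes with an arbitrary dual.

\begin{theorem}[Compression below boosting]
\label{thm:length}
If $\VC(C)=d>0$, then for every $m\ge4$ the $C$-labeled samples of size at most $m$
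have a compression scheme of size
$$O\big(d\,(\log m)^{3/4}(\log\log m)^2\big).$$
\end{theorem}

Every VC class thus has subquadratic compression for samples of size up to $2^{d^{4/3-\Omega(1)}}$.
Boosting gives this only for samples of size $2^{o(d)}$.

\paragraph{Proof background and overview.}
The starting point of~\cite{MY} is a random hypothesis, trained on a few examples,
that is likely to be correct at each point of the sample.
A majority of $O(d^*)$ independent copies is then correct at all points.
We also end by taking $O(d^*)$ copies.
Before doing so, we arrange that most of the random training set lies in one fixed set,
which is stored only once.
Up to logarithms, the fixed set has $d\,(d^*)^{3/4}$ points,
and each copy adds $d\,(d^*)^{-1/4}$ points on average.

To create this overlap, we give each position in the training set a list of candidates.
We repeatedly multiply their weights by random factors $1\pm\eps$,
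until a few candidates carry almost all the weight.
Such reweighting could ruin the hypothesis at some point $x$.
We prevent this by {\em pinning} every point at which the prediction is noticeably uncertain,
and never again changing the joint distribution of the pinned predictions.
The price is that some positions keep using discarded candidates.
Their expected number is essentially bounded by the entropy of the pinned predictions.
If this entropy is small, we are done.
If it is large, we store the pinned points and start again.
The VC dimension limits how often this can happen.

Two ideas come from Cai et al.~\cite{Cai}.
One is to trade a small increase in pointwise error for entropy on stored points.
The other is to decode by multiplicative weights over a pool of hypotheses
that the stored points determine.
The new ingredient is the reweighting process, in Claim~\ref{clm:step}.
It is inspired by stochastic localization~\cite{Eldan}
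and by the use of spread distributions in the study of sunflowers~\cite{ALWZ}.
Its analysis uses the familiar techniques of pinning~\cite{RT},
hypercontractivity and its tensorization~\cite{Bonami}, and chaining~\cite{Dudley}.

\section{Preliminaries}

All random variables below take finitely many values.
Shannon entropy, with natural logarithms, is denoted by $\Ent$.

\paragraph{Approximations.}
We use three standard properties of VC dimension.

\begin{theorem}
\label{thm:vc}
Let $\cal A$ be a family of subsets of a finite set $\Omega$, of VC dimension at most $k$,
where $k\ge1$. Let $\mu$ be a distribution on $\Omega$.
\begin{enumerate}[(i)]
\item {\rm\cite{Sauer}} For $n\ge k$, the family has at most $(en/k)^k$ traces on a set of at most $n$ points.
\item {\rm\cite{Talagrand,LLS}} If $\hat\mu$ is the empirical distribution of $N$ independent points from $\mu$, then
$\E\max_{A\in\cal A}|\hat\mu(A)-\mu(A)|=O(\sqrt{k/N})$.
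\item {\rm\cite{Haussler}} For $0<\beta\le1/30$, there is a subfamily of size at most
$e(k+1)(2e/\beta)^k\le\beta^{-2k}$ that contains, for each $A\in\cal A$,
a set $A'$ with $\mu(A\triangle A')\le\beta$.
\end{enumerate}
\end{theorem}

\paragraph{Equilibrium.}
We need training points that are independent and identically distributed.
For this we replace the minimax theorem by Nash's fixed point argument~\cite{Nash}.

\begin{lemma}
\label{lem:fix}
Let $Y$ be a finite nonempty set. For $x\in Y$, let $F_x$ be a continuous real function
on the distributions on $Y$.
If $\sum_x p(x)F_x(p)\le b$ for all $p$, then there is $p$ so that $F_x(p)\le b$ for all $x\in Y$.
\end{lemma}

\begin{proof}
Let $G_x(p)=\max\{F_x(p)-b,0\}$ and $G=\sum_xG_x$.
By Brouwer's theorem, there is $p$ with $p(x)=(p(x)+G_x(p))/(1+G(p))$ for all $x$.
That is, $p(x)G(p)=G_x(p)$.
If $G(p)>0$ then $F_x(p)>b$ on the entire support of $p$, a contradiction.
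\end{proof}

\paragraph{Random perturbations.}
Let $\mu$ be the distribution of a pair $(\theta,a)$,
where $a=(a_1,\ldots,a_s)$ is a word over a finite alphabet $\Sigma$.
The {\em context} of position $i$ is $(\theta,a_1,\ldots,a_{i-1})$.
We only consider contexts of positive probability.
Denote by $\nu_i$ the distribution of $a_i$ given its context.
Suppose that for each $i$ some of the symbols are declared {\em active}.
We say that $\mu$ is {\em $\gamma$-spread} if $\nu_i(b)\le\gamma$
for every $i$, every context, and every symbol $b$ that is active for $i$.

Let $\xi_i(b)$ be a uniform sign if $b$ is active for $i$, and $0$ otherwise.
The signs are independent, and the same signs are used in all contexts.
For $0<\eps\le1/6$, the {\em $\eps$-perturbation} $\mu^\xi$ is generated by drawing $\theta$
from its distribution under $\mu$, and then drawing $a_1,\ldots,a_s$ in order
from the conditional distributions
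$$\nu_i^\xi(b)=\nu_i(b)\Big(1+\eps\xi_i(b)-\eps\sum_{b'}\nu_i(b')\xi_i(b')\Big).$$
These are probability distributions, with the same support as $\nu_i$,
and $\E_\xi\,\nu_i^\xi=\nu_i$.

The next lemma says that a small event is very unlikely to become large.
Norms are taken with respect to $\xi$.

\begin{lemma}[Hypercontractivity]
\label{lem:hyper}
Let $0<\eta\le1$ and $r\ge1$. Assume that $\mu$ is $\gamma$-spread,
$\eps\le\eta/6$ and $r\gamma\eps^2\le\eta/3$. Then, for every event $B$,
$$\|\mu^\xi(B)\|_r\le\mu(B)^{1/(1+\eta)}.$$
\end{lemma}

\begin{proof}
First fix a position and a context, and omit the index $i$. We show that for $f\ge0$,
\begin{equation}
\label{eqn:one}
\Big\|\sum_b\nu^\xi(b)f(b)\Big\|_r\le\big(\E_\nu f^{1+\eta}\big)^{1/(1+\eta)}.
\end{equation}
We may assume $\E_\nu f=1$. Let $u=f-1$ and $Q=\E_\nu\min\{u^2,|u|\}$.
The nonnegative variable on the left equals
$1+\eps\sum_b\nu(b)\xi(b)u(b)$, which is at most $\exp(\eps\sum_b\nu(b)\xi(b)u(b))$.
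Bound the terms with $|u(b)|>1$ by their absolute values,
and apply $\cosh t\le e^{t^2/2}$ to the other active terms.
The $r$'th moment is then at most
$$\exp\Big(r\eps\sum_{|u(b)|>1}\nu(b)|u(b)|
+\frac{r^2\eps^2\gamma}{2}\sum_{|u(b)|\le1}\nu(b)u(b)^2\Big)\le e^{r\eta Q/6}.$$
On the other hand,
$f\ln f-f+1\ge u^2/(2+2u/3)\ge\min\{u^2,|u|\}/3$.
Jensen's inequality for the distribution $f\nu$ gives
$\E_\nu f^{1+\eta}\ge\exp(\eta\,\E_\nu f\ln f)\ge e^{\eta Q/3}$.
Since $1+\eta\le2$, this proves~\eqref{eqn:one}.

We now prove $\|\mu^\xi(B\mid\sigma)\|_r\le\mu(B\mid\sigma)^{1/(1+\eta)}$
for every prefix $\sigma=(\theta,a_1,\ldots,a_i)$ of positive probability,
by backward induction on $i$.
For $i=s$, both sides are the indicator of $B$. For $i<s$,
$$\mu^\xi(B\mid\sigma)=\sum_b\nu_{i+1}^\xi(b)\,\mu^\xi(B\mid\sigma,b).$$
The first factor depends only on $\xi_{i+1}$, and the second only on later signs.
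Fix $\xi_{i+1}$, and apply the triangle inequality and the induction hypothesis to the later signs.
Then apply~\eqref{eqn:one} with $f(b)=\mu(B\mid\sigma,b)^{1/(1+\eta)}$.
This completes the induction.
Finally, average over $\theta$, using the triangle inequality and the concavity of $t^{1/(1+\eta)}$.
\end{proof}

A perturbation does not change the probability of an event that $\theta$ determines.
This extends, uniformly, to a VC family of events that $\theta$ almost determines.

\begin{lemma}[Stability]
\label{lem:stable}
Let $\ell=\ln k\ge10$ and $1/k\le\alpha\le1/30$.
Assume that $\mu$ is $\gamma$-spread, $\eps\le1/(6\ell)$ and $k\gamma\eps^2\le1/(3\ell^2)$.
Let $\cal A$ be a family of events of VC dimension at most $k$,
so that $\Ent(1_A\mid\theta)\le\alpha$ for all $A\in\cal A$. Then
$$\E_\xi\max_{A\in\cal A}|\mu^\xi(A)-\mu(A)|=O(\alpha).$$
\end{lemma}

\begin{proof}
For $n\ge0$, let $\beta_n=2^{-n}\alpha$.
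Use Theorem~\ref{thm:vc}(iii) to assign to each $A$ a set $A_n\in\cal A$
with $\mu(A\triangle A_n)\le\beta_n$, from a list of at most $\beta_n^{-2k}$ sets.
For large $n$, the sets $A$ and $A_n$ agree on the support of $\mu$,
which is also the support of $\mu^\xi$.
Let $A_{-1}$ be the event that $\mu(A_0\mid\theta)>1/2$.
The entropy of a bit is at least the probability of its less likely value,
so $\mu(A_0\triangle A_{-1})\le\alpha$.
Since $\mu^\xi(A_{-1})=\mu(A_{-1})$,
$$|\mu^\xi(A)-\mu(A)|\le\sum_{n\ge0}(\mu+\mu^\xi)(A_n\triangle A_{n-1}).$$
For each $n$, there are at most $\beta_n^{-4k}$ events of the form $A_n\triangle A_{n-1}$,
and each has $\mu$-measure at most $3\beta_n$.
Bound the $r$'th power of a maximum by the sum of the $r$'th powers, and
apply Lemma~\ref{lem:hyper} with $\eta=1/\ell$ and $r=k\ell$:
$$\E_\xi\max_A\mu^\xi(A_n\triangle A_{n-1})
\le\beta_n^{-4k/r}(3\beta_n)^{1-\eta}\le3\beta_n^{1-5/\ell}\le3e^5\,2^{-n/2}\alpha.$$
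The last step uses $\alpha\ge1/k$ and $\ell\ge10$. Summing over $n$ finishes the proof.
\end{proof}

\section{A sample compression scheme}

The message has two parts.
The first is a set $W\subseteq Y$, which determines a pool of hypotheses:
all those obtained by training on a subset of $W$, with any realizable labels.
The second is a short list of examples, which determines weights on the pool.
The reconstruction is the weighted majority vote.
Almost all the work is in choosing $W$.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:length}]
Fix a linear order on $X$, and a map $H$ that sends each $C$-labeled sample
to a concept in $C$ that agrees with it. For a finite $W\subseteq X$, let
$$\cH(W)=\{H(Z,c|_Z): Z\subseteq W,\ c\in C\}.$$
This pool has at most $3^{|W|}$ members.

\paragraph{Compression.}
Let $(Y,y)$ be a $C$-labeled sample; we may assume $Y\neq\emptyset$.
The {\em error} of a random concept $g\in C$ is
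$$\err(g)=\max_{x\in Y}\Pr[g(x)\ne y(x)].$$
Let $k$ be the larger of a sufficiently large absolute constant $k_0$ and
the VC dimension of the family of sets $\{c\in C:c(x)=1\}$, $x\in Y$.
This dimension is at most $\min\{\VC(C^*),\log|Y|\}$.
For every random concept $g$, the events $\{g(x)=1\}$, $x\in Y$, also have VC dimension at most $k$.
Set
$$\ell=\ln k,\qquad \delta=\frac{\ell}{k^{1/4}},\qquad\alpha=\frac1{\ell k^{3/4}}.$$
Both theorems follow once we construct a message of size $O(dk^{3/4}\ell^2)$.

\begin{claim}
\label{clm:pool}
There is $W\subseteq Y$ of size $O(dk^{3/4}\ell^2)$,
and a random concept in $\cH(W)$ of error at most $1/4$.
\end{claim}

Given $W$, we run the weighted majority algorithm~\cite{LW94}.
For a multiset $B$ of examples from $(Y,y)$, give $h\in\cH(W)$ the weight $2^{-j}$,
where $j$ is the number of mistakes of $h$ on $B$.
Let $\vote_{W,B}:X\to\{0,1\}$ be the weighted majority vote, with ties resolved to $0$.
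Start with $B$ empty. As long as $\vote_{W,B}$ is wrong on some example, add this example to $B$.

Each addition multiplies the total weight by at most $3/4$.
By the claim, some $h\in\cH(W)$ makes at most $|B|/4$ mistakes on $B$.
Hence $2^{-|B|/4}\le3^{|W|}(3/4)^{|B|}$, and the procedure ends with $|B|\le10|W|$.

The map $\kappa$ keeps the at most $11|W|$ examples that appear in $W$ or in $B$.
For each of them, in order, the side information says whether it is in $W$,
and gives its multiplicity in $B$ in unary.
This takes at most $32|W|$ bits, so the message has the required size.

The set $W$ is built by iterating the following dichotomy.

\begin{claim}
\label{clm:step}
There is an absolute constant $K$, independent of $k_0$, so that the following holds.
For every random concept $c$, every $U\subseteq Y$ and every $\tau>0$,
there is a random concept $g$ with $\err(g)\le\err(c)+K\delta$ that satisfies one of two conditions.
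\begin{enumerate}[(a)]
\item There is $S\subseteq Y$ so that
$$\Ent(g|_{U\cup S})\ge\Ent(c|_U)+\max\{\tau,\alpha|S|\}.$$
\item There is a fixed set $V\subseteq Y$, and a random set $P\subseteq Y$ jointly distributed with $g$,
so that $g\in\cH(U\cup V\cup P)$ always, and
$$|V|=O(dk^{3/4}\ell),\qquad\E|P|=O(\tau+dk^{-1/4}).$$
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:pool}]
Let $J=\lfloor1/(8K\delta)\rfloor$, which is positive since $k_0$ is large.
Let $\tau=3d\ell/J=O(dk^{-1/4}\ell^2)$.
Start with $U=\emptyset$ and a fixed concept $c$ that agrees with $y$.
Apply Claim~\ref{clm:step} repeatedly.
In case (a) replace $(c,U)$ by $(g,U\cup S)$, and in case (b) stop.

Throughout, $\Ent(c|_U)\ge\alpha|U|$. It follows that
\begin{equation}
\label{eqn:cap}
\Ent(c|_U)<3d\ell\qquad\text{and}\qquad|U|\le3dk^{3/4}\ell^2.
\end{equation}
Indeed, suppose that $\Ent(c|_U)=ud$ with $u\ge3\ell$.
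Then $|U|\le ud/\alpha\le udk$, and Theorem~\ref{thm:vc}(i) applied to $C$ gives
$u\le\ln(euk)\le1+u/2+\ell$, which is false.

Each occurrence of (a) adds at least $\tau$ to the entropy.
By~\eqref{eqn:cap}, case (b) occurs within $J$ applications, and then $\err(g)\le JK\delta\le1/8$.

Take $N$ independent copies $(g_1,P_1),\ldots,(g_N,P_N)$ of $(g,P)$.
By Theorem~\ref{thm:vc}(ii), for a suitable $N=O(k)$,
$$\E\max_{x\in Y}\Big|\frac1N\sum_n g_n(x)-\Pr[g(x)=1]\Big|\le\frac1{24}.$$
By Markov's inequality, there is an outcome in which this maximum is at most $1/8$
and $\sum_n|P_n|\le3N\,\E|P|=O(dk^{3/4}\ell^2)$.
Take $W=U\cup V\cup P_1\cup\cdots\cup P_N$, and a uniformly random concept from $g_1,\ldots,g_N$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:step}]
Let $s=O(dk^{1/4})$ be the sample size from Theorem~\ref{thm:pac} for our $\delta$. Set
$$M=k^2,\qquad\gamma=\frac1{\ell\sqrt k},\qquad\eps^2=\frac1{3\ell\sqrt k},
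\qquad T=\lceil16\ell/\eps^2\rceil.$$
For $k\ge k_0$, these values satisfy the numerical assumptions of Lemma~\ref{lem:stable},
and $1/M<\gamma/16$. Moreover,
\begin{equation}
\label{eqn:par}
T\alpha=O(\delta),\qquad T\eps^2\gamma s=O(dk^{-1/4}),\qquad s/\gamma=O(dk^{3/4}\ell).
\end{equation}

\medskip\noindent{\em The candidates.}
For $z\in Y^s$, let $g_{c,z}$ be the output of $H$ on the points
$U\cup\{z_1,\ldots,z_s\}$, labeled by $c$.
For a distribution $p$ on $Y$, let $F_x(p)=\Pr[g_{c,z}(x)\ne c(x)]$,
where $z\sim p^s$ is independent of $c$.
This is a polynomial in $p$, and $\sum_xp(x)F_x(p)\le2\delta$ by Theorem~\ref{thm:pac}.
Lemma~\ref{lem:fix} gives a distribution $p$ for which $\err(g_{c,z})\le\err(c)+2\delta$.

Draw an array $(v_{ij}:i\in[s],j\in[M])$ of independent points from $p$.
For $a\in[M]^s$, write $v(a)=(v_{1a_1},\ldots,v_{sa_s})$.
Let $q_v(x)$ be the probability that $g_{c,v(a)}(x)=1$, for fixed $v$ and
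a uniform $a$ that is independent of $c$.
Let $c_1,\ldots,c_M$ be independent copies of $c$,
and let $a+n$ be the result of adding $n$ to all entries of $a$, modulo $M$. Then
$$q_v(x)=\E_{a,c_1,\ldots,c_M}\ \frac1M\sum_{n=1}^M g_{c_n,v(a+n)}(x).$$
For fixed $a$, the tuples $v(a+n)$ use disjoint entries of the array,
so the $M$ concepts in this sum are independent copies of $g_{c,z}$.
By convexity and Theorem~\ref{thm:vc}(ii),
$$\E_v\max_{x\in Y}\big|q_v(x)-\Pr[g_{c,z}(x)=1]\big|=O(\sqrt{k/M})=O(\delta).$$
Fix an array that attains this bound.
For a uniform $a$, we now have $\err(g_{c,v(a)})\le\err(c)+O(\delta)$.

\medskip\noindent{\em The process.}
Enlarge the alphabet to $\Sigma=[M]\times\{0,1,\ldots,T\}$.
We identify $(j,0)$ with $j$, and call the other symbols {\em marked}.
Marks are ignored in the definition of $v(a)$. The process maintains three objects:
\begin{itemize}
\item A distribution $\mu$ on pairs $(c,a)$ with $a\in\Sigma^s$. It defines the random concept $g=g_{c,v(a)}$.
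Initially, $a$ is uniform in $[M]^s$ and independent of $c$.
\item A set $S\subseteq Y$ of pinned points, initially empty.
\item Positive weights $w_{ij}$ for $i\in[s]$ and $j\in[M]$, initially $1/M$.
\end{itemize}
Let $\theta=(c,g|_S)$. The pairs $(c,a)$ and $(\theta,a)$ determine each other,
so contexts and the distributions $\nu_i$ are defined as in Section~2.
The symbol $j$ is active for $i$ if $w_{ij}<\gamma/16$. Marked symbols are never active.
For $t=1,\ldots,T$, perform three steps.
\begin{description}
\item[Pin.] While there is $x\in Y$ with $\Ent(g(x)\mid\theta)>\alpha$, add the first such $x$ to $S$ and update $\theta$.
If an addition makes $\Ent(g|_S\mid c)\ge\tau$, {\em halt} the entire process at once.
\item[Mark.] For all $i$ simultaneously, if $a_i=j$ is unmarked and $\nu_i(j)>\gamma$,
replace $a_i$ by $(j,t)$. Let $\mu$ be the distribution of the resulting pair.
\item[Perturb.] Draw fresh signs $\xi$. Replace $\mu$ by its $\eps$-perturbation $\mu^\xi$,
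and each $w_{ij}$ by $w_{ij}(1+\eps\xi_i(j))$.
\end{description}

A weight stops changing once it reaches $\gamma/16$, so $w_{ij}\le\gamma/8$ always.
The mark $t$ is not used before round $t$, so every old prefix can be recovered from its marked version.
Marking therefore only renames the contexts, and within a context it moves
each mass $\nu_i(j)>\gamma$ from $j$ to $(j,t)$.
It makes $\mu$ a $\gamma$-spread distribution, and preserves the distribution of $(c,g)$.

A perturbation preserves the support of $(\theta,a)$, so the identity $\theta=(c,g|_S)$ remains valid.
It also preserves the distribution of $\theta$.
Hence the distribution of $c$ never changes, and $\Ent(g|_S\mid c)$ changes only when a point $x$ is pinned.
It then grows by $\Ent(g(x)\mid\theta)>\alpha$.

\medskip\noindent{\em The error.}
Let $\Delta$ be the sum, over the perturbations performed, of
$$\max_{x\in Y}\big|\mu^\xi(g(x)=1)-\mu(g(x)=1)\big|.$$
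At the end, $\err(g)\le\err(c)+O(\delta)+\Delta$.
Conditioned on the past, Lemma~\ref{lem:stable} applies to each perturbation.
Writing $\E_\xi$ for the expectation over all the signs in the process, we get
\begin{equation}
\label{eqn:error}
\E_\xi\,\Delta=O(T\alpha)=O(\delta).
\end{equation}

\medskip\noindent{\em The potential.}
We next show that the distributions $\nu_i$ stay close to the weights, which do not depend on the context.
For $u\ge0$ and $w>0$, let $D(u,w)=u\ln(u/w)-u+w\ge0$. Define
$$\Phi=\sum_{i=1}^s\E_\mu\Big[\nu_i(\text{marked symbols})+\sum_{j=1}^MD(\nu_i(j),w_{ij})\Big].$$
Initially $\Phi=0$. We consider the effect of each step.

Pinning $x$ replaces $\theta$ by $\theta'=(\theta,g(x))$ and $\nu_i$ by $\nu_i'$, where
$\E_\mu[\nu_i'\mid\theta,a_1,\ldots,a_{i-1}]=\nu_i$.
The terms that are linear in $\nu_i$ do not change.
The change in $\Phi$ is thus the sum of
$$\E_\mu\big[\nu_i'(b)\ln\nu_i'(b)-\nu_i(b)\ln\nu_i(b)\big]$$
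over all $i$ and all unmarked $b$.
By convexity, this expression is nonnegative for marked $b$ as well.
Adding those terms and using the chain rule, we see that $\Phi$ grows by at most
$$\Ent(a\mid\theta)-\Ent(a\mid\theta')\le\Ent(g(x)\mid\theta).$$
All pins together, except one that halts the process, therefore add less than $\tau$ to $\Phi$.

Marking replaces a term $D(u,w)$, with $u>\gamma\ge8w$, by $u+D(0,w)=u+w$.
Since $\ln(u/w)\ge2$, this does not increase $\Phi$.

For a perturbation, fix $i$ and a context, and let $\bar\xi=\sum_j\nu_i(j)\xi_i(j)$.
It has mean $0$, and variance at most $\gamma$ because $\mu$ is $\gamma$-spread.
The weight $w_{ij}$ is multiplied by $\lambda=1+\eps\xi_i(j)\ge1/2$,
and $\nu_i(j)$ is multiplied by $\lambda'=\lambda-\eps\bar\xi$.
Both factors have mean $1$, so the expected change in $D(\nu_i(j),w_{ij})$ is
$$\nu_i(j)\,\E\Big[\lambda'\ln\frac{\lambda'}{\lambda}\Big]
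\le\nu_i(j)\,\E\Big[\lambda'-\lambda+\frac{(\lambda'-\lambda)^2}{\lambda}\Big]
\le2\eps^2\gamma\,\nu_i(j).$$
The expected mass of the marked symbols does not change.
The new probability of the context depends only on $\xi_1,\ldots,\xi_{i-1}$,
so it is independent of $\xi_i$, and its mean is the old probability.
Summing over $j$, the contexts and $i$, the expected growth of $\Phi$ is at most $2\eps^2\gamma s$.

Let $\Phi_{\rm end}\ge0$ be the final value of $\Phi$; if the process halts,
take the value just before the last pin. By~\eqref{eqn:par},
\begin{equation}
\label{eqn:potential}
\E_\xi\,\Phi_{\rm end}\le\tau+2T\eps^2\gamma s=O(\tau+dk^{-1/4}).
\end{equation}

\medskip\noindent{\em The weights.}
At the end of the process, let $V=\{v_{ij}:w_{ij}\ge\gamma/16\}$.
The sum of the weights is a martingale that starts at $s$, so
\begin{equation}
\label{eqn:shared}
\E_\xi|V|\le16s/\gamma=O(dk^{3/4}\ell).
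\end{equation}
Let $R$ be the final total weight of the active pairs $(i,j)$ if all $T$ rounds are completed,
and let $R=0$ if the process halts.
A pair that contributes to $R$ was perturbed in every round.
Each perturbation multiplies $\sqrt{w_{ij}}$ by a factor of mean
$(\sqrt{1+\eps}+\sqrt{1-\eps})/2\le1-\eps^2/8$.
Since $w_{ij}\le\sqrt{w_{ij}}$,
\begin{equation}
\label{eqn:rest}
\E_\xi\,R\le sM\cdot M^{-1/2}e^{-T\eps^2/8}\le s/k=O(dk^{-1/4}).
\end{equation}

\medskip\noindent{\em The two cases.}
By Markov's inequality, we can fix the signs so that each of $\Delta$, $\Phi_{\rm end}$, $|V|$ and $R$
is at most five times its bound in \eqref{eqn:error}--\eqref{eqn:rest}.
Let $g$ be the random concept defined by the final $\mu$.
Its error is at most $\err(c)+O(\delta)$.

Suppose that the process halts. Since $g|_U=c|_U$ is a function of $c$,
$$\Ent(g|_{U\cup S})\ge\Ent(c|_U)+\Ent(g|_S\mid c)\ge\Ent(c|_U)+\max\{\tau,\alpha|S|\}.$$
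This is case (a).

Otherwise, let $P$ be the set of entries of $v(a)$ that are not in $V$.
Then $g\in\cH(U\cup V\cup P)$.
Position $i$ can contribute to $P$ only if $a_i$ is marked or active.
For all $u\ge0$ and $w>0$ we have $u\le D(u,w)+2w$,
since $D(u,w)-u$ is minimized at $u=ew$.
Applying this to the active symbols gives
$$\E_\mu|P|\le\Phi_{\rm end}+2R=O(\tau+dk^{-1/4}).$$
This is case (b).
\end{proof}

\paragraph{Reconstruction.}
The map $\rho$ sorts the retained examples by the fixed order on $X$,
reads $W$ and $B$ from the side information, and outputs $\vote_{W,B}$.
On a message that is not of this form, it outputs the zero function.

\paragraph{Correctness.}
The pool $\cH(W)$ depends only on $W$ and on the fixed $C$ and $H$.
The weight of each of its members depends only on the labeled multiset $B$.
So $\rho$ computes the vote with which the compression ended,
and this vote agrees with $y$ on all of $Y$.
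\end{proof}

\section{Concluding remarks and questions}

We have shown that, for large $d^*$ and $m$, neither $d\cdot d^*$ nor $d\log m$
is the true size of sample compression.
The sample compression conjecture remains open,
and so does the existence of schemes of size $o(d^2)$ for all classes.

\paragraph{The exponent.}
Up to logarithms, the construction pays for four things:
$d/(\delta\gamma)$ shared points, $d/\alpha$ pinned points,
$kd\delta$ unshared points due to pinning, and $kd\gamma/\delta$ unshared points due to the perturbations.
There are about $k\gamma$ rounds, and each may add $\alpha$ to the error,
so we need $k\gamma\alpha\le\delta$.
The best choice is $\delta\approx k^{-1/4}$ and $\gamma\approx k^{-1/2}$,
which makes all four costs about $dk^{3/4}$.
Our bound on the error simply adds up the worst change in each round.
Can a different process achieve size close to $d\sqrt{d^*}$?

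\paragraph{Large dual dimension.}
The dual VC dimension is used in three places: to choose the candidates,
to control a single perturbation, and to choose the final $O(k)$ hypotheses.
The last use looks the hardest to avoid.
Even when every hypothesis needs only a few examples of its own,
a class with exponential dual dimension may require too many hypotheses.
A subquadratic bound for all classes along these lines
would need a way to share these few examples as well.

\end{document}
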